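# Approximation Schemes for Capturing Traffic Corridors of Bounded Aspect Ratio in Minor-Free Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how to place $k$ Roadside Access Points (RAPs), or other facilities, to capture as much passing traffic as possible. The standard guarantee is the greedy ratio $1-\frac1e$. We consider road networks that exclude a fixed minor, such as planar ones, in which every intersection is an eligible site. Each flow can be reached anywhere in a corridor around its route, and the route length is at most a constant times the corridor radius. We prove that local search is then a Polynomial-Time Approximation Scheme (PTAS), for arbitrary traffic, non-increasing utilities, and radii that differ between flows. On such networks with two-way streets, we also obtain a PTAS for minimizing the total origin–facility–destination distance, with no condition on trip lengths. The main tool is a separator theorem for chains of balls that uses sites outside both of the solutions being compared. It has a further consequence in the plane. For simple polygons in general position from any class of subquadratic union complexity, piercing admits a PTAS, and the piercing number is linear in the packing number.

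**Index Terms**—Flow capturing, placement problem, local search, minor-free graphs, separators, piercing.

## 1 Introduction

In roadside advertisement dissemination, a shopkeeper installs RAPs at intersections, and drivers who receive an advertisement may detour to the shop. Zheng and Wu [1] showed that the number of attracted drivers is submodular when the utility does not increase with the detour. Greedy placement therefore achieves the ratio $1-\frac1e$. They then asked whether the street layout permits a better ratio, and gave one for uniform traffic on a Manhattan grid. This paper pursues that question for arbitrary traffic and irregular streets.

Planarity alone is not enough. If an RAP must lie exactly on a route, the problem of reaching every flow contains the problem of piercing lines by points, which is hard to approximate within any constant [2]. However, an RAP has a range, and a driver tolerates some deviation. The sites that reach a flow thus form a *corridor*. We show that corridors of bounded aspect ratio remove the barrier entirely.

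The usual analysis of local search does not prove this. It needs a graph with small separators on the union of a local and an optimal solution, and no such graph need exist. Even on a star, routes between leaves can impose any graph on the leaves. The remedy in that example is the center, which may belong to neither solution. We prove that a few such extra sites always suffice.

This paper contributes the following results. The network excludes a fixed minor, and every intersection is an eligible site of unit cost.

- **Corridors.** Suppose that utilities are non-increasing, and that each route has length at most $\rho$ times its radius, or has at most $\rho$ streets. Local search with swaps of size $O((\rho/\varepsilon)^8)$ finds $k$ RAPs that attract at least as many drivers as the best $(1-\varepsilon)k$ RAPs. For fixed $\rho$, this gives a PTAS both for maximizing the attracted drivers and for minimizing the RAPs needed to reach a target.
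- **Detours.** Suppose that streets are two-way. The same guarantees hold for arbitrary travel budgets, if these may be exceeded by a factor $1+\varepsilon$. Minimizing the total travel through $k$ facilities admits a PTAS with no relaxation.
- **Planar regions.** For simple polygons in general position from a class with union complexity $o(n^2)$, piercing admits a PTAS, and the piercing number is linear in the packing number. Both statements extend to connected unions of a bounded number of these polygons.

Section 2 reviews earlier work, and Section 3 sets up the models. Section 4 proves the separator theorem. Section 5 derives the algorithms. Section 6 treats the Manhattan grid and planar regions, and Section 7 concludes.

## 2 Related Work

Flow capturing was introduced by Hodgson [3] and by Berman, Larson, and Fouska [4]. Berman, Bertsimas, and Larson [5] added deviations, with objectives based on market size and on inconvenience. The greedy ratio [6] is optimal on unrestricted networks unless P = NP [7]. Hitting routes with the fewest points is APX-hard even for axis-parallel segments [8].

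Mustafa and Ray [9] and Chan and Har-Peled [10] introduced the separator analysis of local search for geometric hitting and packing. Chaplick et al. [11] extended it to maximum coverage. Approximation schemes are known for $k$-median in minor-free metrics [12], and for domination by balls in planar metrics [13]. In those problems a client is a point, whereas here it is a route. Extra sites appear in Chan's scheme for piercing fat Euclidean objects [14], and in the scheme of Dvořák et al. [15] for hitting subgraphs of bounded size. Banik, Raman, and Ray [16] handle set cover when each region is pierced by boundedly many others. They also use $\varepsilon$-nets and recompute a separator at each recursive step. Corridors satisfy no such bound. Bhore, Chan, and Manurangsi [17] beat $1-\frac1e$ under a shallow-cell condition. To our knowledge, no PTAS was known for corridors of varying radii, or for total travel, even in planar graphs.

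The piercing number is linear in the packing number for balls in minor-free graphs [18] and for pseudo-disks [10]. Keller, Smorodinsky, and Tardos [19] considered convex sets of which every $t$ have union complexity below $\binom t2$. They bounded the piercing number by $O(t^4\nu^{16})$, where $\nu$ is the packing number. We obtain a linear bound, without convexity, for polygons in general position when every subfamily of at most $t$ members obeys this limit.

Our proofs borrow several ideas. Combining duality with $\varepsilon$-nets is due to Alon and Kleitman [20]. Sampling a forbidden minor from a low-congestion routing follows work on string graphs and their relatives [21]–[23]. We also use ball growing [24], recursive division [25], and random sampling as in [26]. Section 5.4 adapts the facility deletion argument of Cohen-Addad, Klein, and Mathieu [12].

## 3 Model and Formulation

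### 3.1 Graph and Notations

The road network is a connected undirected graph $G=(V,E)$ with positive integer edge lengths and shortest-path distance $d$. It has no $K_h$ minor, for a fixed $h\ge3$. Planar networks have $h=5$.

For $K\subseteq V$, let $N_r(K)=\{v: d(v,K)\le r\}$. A *ball* is a set $N_r(\{p\})$. The set $K$ has *inner diameter* at most $\lambda$ if any two of its vertices are joined by a path in $G[K]$ of length at most $\lambda$. A *$b$-swap* replaces a set $L\subseteq V$ by a set $L'$ with $|L'|=|L|$ and $|L\setminus L'|\le b$.

### 3.2 Driver Attraction Model

In the *corridor model*, flow $i$ follows a path $P_i$ and has a radius $r_i\ge0$. An RAP is heard at $v\in P_i$ if it lies within distance $r_i$ of $v$. If an RAP is first heard at $v$, then $u_i(v)$ drivers are attracted. The values $u_i(v)$ are non-negative integers, after scaling, and do not increase along $P_i$. A placement $S$ thus attracts

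$$f_i(S)=\max\{u_i(v): v\in P_i,\ d(v,S)\le r_i\}\tag{1}$$

drivers from flow $i$, where an empty maximum is zero. For $r_i=0$, this includes the model of [1] with any non-increasing utility, by Theorem 1 of that paper. One-way streets affect only $P_i$ and $u_i$, so they are allowed here.

In the *detour model*, trip $i$ has an origin $s_i$, a destination $t_i$, and a non-negative integer weight $w_i$. Visiting a facility at $v$ takes the distance

$$\ell_i(v)=d(s_i,v)+d(v,t_i).\tag{2}$$

Let $K_i(\lambda)=\{v:\ell_i(v)\le\lambda\}$ be the set of sites within the travel budget $\lambda$.

### 3.3 Problem Formulation

Both models lead to one problem. We are given a list of nonempty *zones* $A\subseteq V$, with non-negative integer weights of total $W\ge1$. Let $f(S)$ be the weight of the zones that meet $S$. We either maximize $f(S)$ subject to $|S|\le k\le|V|$, or minimize $|S|$ subject to a feasible target for $f(S)$.

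For Eq. 1, write $P_i=v_1\cdots v_p$ and put $u_i(v_{p+1})=0$. Giving the zone $N_{r_i}(\{v_1,\dots,v_j\})$ the weight $u_i(v_j)-u_i(v_{j+1})$ yields $f=\sum_i f_i$.

We describe zones through simpler sets, called *tiles*. Except in Section 6.2, the tiles are the balls and the edges of $G$, with an edge viewed as a two-element set.

**Definition 1.** A *link* is a triple $(T,x,y)$, where $T$ is a tile and $x,y\in T$, possibly equal. Each link has a fixed *core*, which is a connected subset of $T$ containing $x$ and $y$. An *$m$-chain* from $x_0$ to $x_m$ is a sequence of links $(T_1,x_0,x_1),\dots,(T_m,x_{m-1},x_m)$. It *avoids* $Z$ if all of its tiles are disjoint from $Z$. A set $A$ is *$m$-linked* if any two distinct vertices of $A$ are joined by an $m$-chain whose tiles lie in $A$.

Chains can be reversed and concatenated. They can also be lengthened by links of the form $(T,y,y)$.

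**Definition 2.** For $a\ge2$, the tiles are *$a$-tame* if the following conditions hold.

- **(T1)** Their VC-dimension is at most $a$.
- **(T2)** Consider any distribution on links under which each vertex lies in the random tile with probability at most $\theta$. Then the cores of two independent links intersect with probability at most $a\theta$.

## 4 Problem Analysis

### 4.1 Corridors and Tameness

We first record the only consequence of the excluded minor that we need. Let $F$ be obtained from $K_h$ by subdividing every edge twice. It has $h^2$ vertices.

**Lemma 1.** There are no vertices $x_u\in V$, for $u\in V(F)$, and connected sets $C_{uv}\supseteq\{x_u,x_v\}$, for $uv\in E(F)$, such that $C_e\cap C_{e'}=\emptyset$ whenever $e$ and $e'$ have no common end.

*Proof:* Suppose that they exist. For each original vertex $u$ of $K_h$, let $B_u$ be the union of the sets $C_e$ with $e$ incident to $u$. The sets $B_u$ are connected and pairwise disjoint. Let $e$ be the middle edge of the subdivided edge between $u$ and $v$. Then $C_e$ meets $B_u$ and $B_v$. It meets no other $B_{u'}$ and no set of another middle edge. Taking a minimal $B_u$–$B_v$ path in each such $C_e$ gives a $K_h$ minor. ■

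**Lemma 2.** With suitable cores, the balls and edges of $G$ are $h^2$-tame.

*Proof:* Fix a center $p$ for each ball $T$. Let the core of $(T,x,y)$ be the union of shortest paths from $p$ to $x$ and to $y$. For any other tile, let the core be $\{x,y\}$.

We claim that if the cores of $(T,x,y)$ and $(T',x',y')$ share a vertex $v$, then one of $x,y$ lies in $T'$, or one of $x',y'$ lies in $T$. This is immediate if either tile is not a ball. Otherwise, by symmetry, $v$ lies on the $p$–$x$ path and on the $p'$–$x'$ path, and $d(v,x)\le d(v,x')$. Then

$$d(p',x)\le d(p',v)+d(v,x')=d(p',x'),$$

so $x\in T'$.

The claim and a union bound give (T2) with the constant $4$. For (T1), suppose that $h^2$ vertices are shattered, and index them as $x_u$ for $u\in V(F)$. For each $uv\in E(F)$, choose a tile containing exactly $x_u$ and $x_v$ among them. By the claim, the cores of the corresponding links contradict Lemma 1. ■

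**Lemma 3.** Let $K\subseteq V$ be nonempty.

- (a) If $K$ has inner diameter at most $\lambda$ and $r>0$, then $N_r(K)$ is $(\lfloor2\lambda/r\rfloor+2)$-linked.
- (b) If $K$ is a path with at most $\rho$ edges, then $N_r(K)$ is $(\rho+2)$-linked.
- (c) If $1/\delta$ is a positive integer and $K_i(\lambda)\ne\emptyset$, then $N_{\delta\lambda}(K_i(\lambda))$ is $(4/\delta+2)$-linked and is contained in $K_i((1+2\delta)\lambda)$.

*Proof:* Take $x\in N_r(\{p\})$ and $y\in N_r(\{q\})$ with $p,q\in K$. For (b), use these two balls and the edges between $p$ and $q$.

For (a), let $P$ be a $p$–$q$ path in $G[K]$ of length at most $\lambda$. Put $p_0=p$. Let $p_{j+1}$ be the first vertex after $p_j$ whose distance from $p_j$ along $P$ exceeds $r$, while one exists. This process ends at some $p_J$ with $J\le\lambda/r$. The ball $N_r(\{p_j\})$ and one edge of $P$ lead to $p_{j+1}$. The balls around $p_J$ and $q$ then lead to $y$. This uses $2J+2$ links.

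For (c), the case $\lambda=0$ is trivial. If $v\in K_i(\lambda)$, the triangle inequality places every shortest $s_i$–$v$ path in $K_i(\lambda)$. The inner diameter is therefore at most $2\lambda$, and (a) applies. The containment follows from $|\ell_i(u)-\ell_i(v)|\le2d(u,v)$. ■

From here through Theorem 6, the tiles may be any $a$-tame family in $G$. All constants depend only on $a$ and $h$.

### 4.2 Blocking Short Chains

The next theorem is the central step. Its bound does not depend on $|X|$, and the sites in $Z$ need not belong to $X$.

**Theorem 1.** For every nonempty $X\subseteq V$ and every integer $M\ge2$, there is a set $Z\subseteq V$ with $|Z|\le c_1M^2\ln M$ that has the following property. Every $Y\subseteq X$ with $|Y|>|X|/2$ contains two vertices, possibly equal, that are not joined by an $M$-chain avoiding $Z$.

*Proof:* Put $q=|V(F)|$, $q'=|E(F)|$, and

$$\theta=\frac{2^{-qq'}}{a\,q'^2M^2}.$$

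We use (T1) and the $\varepsilon$-net theorem [27]. For every probability distribution $\pi$ on $V$, it gives a set of $O(\theta^{-1}\ln\theta^{-1})$ vertices that meets every tile $T$ with $\pi(T)\ge\theta$. Choose $c_1$ so that this size is at most $c_1M^2\ln M$, and suppose that the theorem fails.

A *routing* $\omega$ consists of a set $Y_\omega\subseteq X$ with $|Y_\omega|>|X|/2$, together with an $M$-chain for each ordered pair in $Y_\omega^2$. There are finitely many routings. Let $\mu_\omega$ be the distribution of the link in a uniformly random position of the chain of a uniformly random pair. Let $p_\omega(v)$ be the probability that the tile of this link contains $v$.

Fix any $\pi$. By our supposition, some routing $\omega$ avoids the net for $\pi$. All of its tiles have $\pi(T)<\theta$, so $\sum_v\pi(v)p_\omega(v)\le\theta$. The minimax theorem now gives a distribution $\Omega$ on routings with

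$$\mathbb E_{\omega\sim\Omega}\,p_\omega(v)\le\theta\qquad\text{for all }v\in V.\tag{3}$$

Put $\mu=\mathbb E_\omega\mu_\omega$. By Eq. 3 and (T2), two independent links from $\mu$ have intersecting cores with probability at most $a\theta$.

Orient the edges of $F$ arbitrarily. Independently draw a uniform $x_u\in X$ for each $u\in V(F)$, and a routing $\omega_e\sim\Omega$ for each $e\in E(F)$. Call $e=uv$ *routed* if $x_u,x_v\in Y_{\omega_e}$. In that case, let $C_e$ be the union of the cores in the chain that $\omega_e$ assigns to $(x_u,x_v)$. This set is connected and contains both vertices.

We first show that all edges are routed with a fixed probability. Given $\mathbf x=(x_u)$, let $\phi(\mathbf x)$ be the probability that $Y_\omega$ contains every $x_u$. Since $|Y_\omega|>|X|/2$, we have $\mathbb E\phi\ge2^{-q}$. Jensen's inequality gives

$$\Pr[\text{all edges are routed}]\ge\mathbb E\,\phi^{q'}\ge2^{-qq'}.\tag{4}$$

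Next, let $\chi_e(\xi)$ count the occurrences of the link $\xi$ in the chain of $e$, with $\chi_e=0$ if $e$ is not routed. Then

$$\mathbb E\,\chi_e(\xi)=\mathbb E_\omega\Big[\frac{|Y_\omega|^2}{|X|^2}\,M\mu_\omega(\xi)\Big]\le M\mu(\xi).$$

If $e$ and $e'$ have no common end, then $\chi_e$ and $\chi_{e'}$ are independent. Summing over the pairs of links with intersecting cores gives

$$\Pr[e,e'\text{ are routed and }C_e\cap C_{e'}\ne\emptyset]\le aM^2\theta.\tag{5}$$

There are fewer than $q'^2$ such pairs of edges, so the total probability in Eq. 5 is less than $2^{-qq'}$. By Eq. 4, some outcome routes every edge and has none of these intersections. This contradicts Lemma 1. ■

### 4.3 Separators and Divisions

**Theorem 2.** Let $X\subseteq V$ have $n\ge2$ vertices, and let $m\ge1$. There are a set $Z\subseteq V$ with $|Z|\le c_2(mn)^{2/3}\ln n$ and a partition $X\setminus Z=X_1\cup X_2$ with $|X_1|,|X_2|\le2n/3$, such that every $m$-linked set meeting both $X_1$ and $X_2$ meets $Z$.

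*Proof:* If $n\le m^2$, then $n\le(mn)^{2/3}$, and we take $Z=X$. Otherwise, put $\Lambda=\lceil(n/m^2)^{1/3}\rceil$ and $M=2m\Lambda$. Then $M\le4(mn)^{1/3}\le4\sqrt n$. Theorem 1 gives a set $Z_0$ of size $O((mn)^{2/3}\ln n)$.

Let $H$ be the graph on $X\setminus Z_0$ in which two vertices are adjacent if an $m$-chain avoiding $Z_0$ joins them. At most $n/2$ vertices lie within $\Lambda$ hops of any vertex of $H$. Otherwise, these vertices would number at least two, and any two of them, equal or not, would be joined by an $M$-chain avoiding $Z_0$.

Choose a vertex of $H$, and let $n_j$ count the vertices within $j$ hops of it. Since $n_0=1$ and $n_\Lambda\le n$, some $j<\Lambda$ satisfies $n_j\ge n^{-1/\Lambda}n_{j+1}$. Hence

$$n_{j+1}-n_j\le\frac{\ln n}{\Lambda}\,n_{j+1}.$$

Declare the vertices within $j$ hops a *block*, and those at exactly $j+1$ hops a *layer*. Delete both, and repeat in the remaining graph. The layers contain at most $n\ln n/\Lambda\le(mn)^{2/3}\ln n$ vertices in total. Let $Z$ be their union with $Z_0$.

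Every block has at most $n/2$ vertices, and no edge of $H$ joins two blocks. If some block has at least $n/3$ vertices, let it be $X_1$. Otherwise, add blocks to $X_1$ until it has at least $n/3$ vertices or no block remains. Let $X_2$ consist of the other blocks. An $m$-linked set that meets both sides and misses $Z$ would give an edge of $H$ between them. ■

We now apply Theorem 2 recursively. Earlier separator sites are included in later separations, so that each final part depends on only a few of them.

**Theorem 3.** For $m\ge1$ and $0<\gamma<1$, there is an integer $b_0=O((m/\gamma)^4)$ with the following property. Every $X\subseteq V$ has a partition into sets $X_j$, with associated sets $Z_j\subseteq V$, such that:

- (i) $|X_j\cup Z_j|\le b_0$ for all $j$, and $\sum_j|Z_j|\le\gamma|X|$;
- (ii) every $m$-linked set that meets both $X_j$ and $X\setminus X_j$ meets $Z_j$.

*Proof:* Choose $c_3\ge1$ so that the separators in Theorem 2 have at most $c_3mn^{3/4}$ vertices. Put $\kappa=60c_3m/\gamma$ and $b_0=\lceil4\kappa^4\rceil$.

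We maintain pairs $(X',Z')$ that satisfy (ii), starting from $(X,\emptyset)$. The *size* of a pair is $n=|U|$, where $U=X'\cup Z'$. If $n>b_0$, apply Theorem 2 to $U$, obtaining $Z$, $U_1$, and $U_2$. Replace the pair by two pairs, defined by

$$X_1'=X'\setminus U_2,\qquad X_2'=X'\cap U_2,\qquad Z_i'=(Z'\cap U_i)\cup Z.$$

To verify (ii), let an $m$-linked set $A$ meet $X_i'$ and $X\setminus X_i'$, and assume that it misses $Z$. Then $A$ meets $U_i$, so $A\cap U\subseteq U_i$. Since $X'\cap U_i\subseteq X_i'$, the set $A$ must meet $X\setminus X'$. It therefore meets $Z'$, and does so inside $U_i$. Thus $A$ meets $Z_i'$.

The new sizes are $n_i=|U_i|+|Z|$. Since $n>\kappa^4$, we have $|Z|\le n/12$. Therefore

$$n\le n_1+n_2\le n+2|Z|,\qquad n/4\le n_i\le3n/4.\tag{6}$$

In particular, the recursion ends. Each split increases the sum of the values $|Z'|$ by at most $2|Z|$.

For a pair of size $n\ge\kappa^4$, let $\sigma$ be the sum of $2|Z|$ over its own split and all splits below it. We claim that $\sigma\le\gamma(n-\kappa n^{3/4})$. This holds for an unsplit pair, since the right side is non-negative. For a split pair, Eq. 6 gives $n_i\ge\kappa^4$ and

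$$n_1^{3/4}+n_2^{3/4}\ge\frac{n_1+n_2}{(3n/4)^{1/4}}\ge1.07\,n^{3/4}.$$

By induction, $\sigma\le\gamma n+4|Z|-1.07\gamma\kappa n^{3/4}$. Since $4|Z|\le\gamma\kappa n^{3/4}/15$, the claim follows. Applying it to the first pair proves (i). If that pair is never split, (i) is immediate. ■

## 5 RAP Placement Solutions

### 5.1 Local Search

The following exchange theorem compares a placement $L$ with any placement $O$ that is slightly smaller on the sites where they differ.

**Theorem 4.** Let all zones be $m$-linked, and let $0<\varepsilon<1$. There is an integer $b=O((m/\varepsilon)^8)$, with $b\ge1/\varepsilon$, for which the following holds. If $|L|=k$ and $|O\setminus L|\le(1-\varepsilon)|L\setminus O|$, then there are at most $k$ sets $L_g$, each obtained from $L$ by a $b$-swap, such that

$$\sum_g\big[f(L_g)-f(L)\big]\ge f(O)-f(L).\tag{7}$$

*Proof:* Apply Theorem 3 to the symmetric difference $X=L\triangle O$, with $\gamma=\varepsilon/2$. Put $b=2b_0^2$, and define

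$$R_j=X_j\cap L,\qquad I_j=(X_j\cap O)\cup Z_j.$$

Since $|X|\le2|L\setminus O|$, we have

$$\sum_j|I_j|\le|O\setminus L|+\varepsilon|L\setminus O|\le\sum_j|R_j|.$$

We first group the indices so that each swap respects the budget. The integers $|I_j|-|R_j|$ lie in $[-b_0,b_0]$. Append dummy entries equal to $1$ until their sum is zero.

Every nonempty zero-sum list in this range has a nonempty zero-sum sublist with at most $2b_0$ entries. This is clear if it contains a zero or has at most $2b_0$ entries. Otherwise, order it by taking a positive entry when the partial sum is at most zero, and a negative entry otherwise. All partial sums lie in $\{1-b_0,\dots,b_0\}$, so two of the first $2b_0+1$ coincide.

Repeatedly remove such sublists, and then discard the dummies. For each resulting group $g$, the unions $R_g$ and $I_g$ satisfy $|I_g|\le|R_g|\le b$. Discard the groups with $R_g=\emptyset$, which also have $I_g=\emptyset$. At most $k$ groups remain. Let $L_g=(L\setminus R_g)\cup I_g$, padded to size $k$ with vertices of $L$.

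It suffices to prove Eq. 7 for a single zone $A$ of unit weight.

- If $A$ misses $L$, no term on the left is negative. If $A$ also meets $O$, then it meets some $I_g$, and that term equals $1$.
- If $A$ meets $L$ and misses $O$, the right side is $-1$. The sets $R_g$ are disjoint, so at most one swap loses $A$.
- If $A$ meets both $L$ and $O$, we claim that no swap loses it. This is clear if $A$ meets $L\cap O$. Otherwise, it contains some $o\in O\setminus L$. Suppose that $A$ meets $R_j$. If $o\in X_j$, then $o\in I_j$. If $o\notin X_j$, then $A$ meets $Z_j\subseteq I_j$ by Theorem 3. ■

The sites $Z_j$ occur only in the analysis. The algorithm needs neither the tiles nor the division.

---

**Algorithm 1** Local Search

**Input:** The weighted zones; the budget $k$; the swap size $b$ from Theorem 4.
**Output:** The RAP placement.

1. Initialize $L$ to any $k$ intersections.
2. Repeat $\lceil k\ln(W+1)\rceil$ times: apply a $b$-swap that maximizes $f$, allowing the empty swap.
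3. Return $L$.

---

**Theorem 5.** If the tiles are $a$-tame and all zones are $m$-linked, Algorithm 1 returns $k$ sites with

$$f(L)\ge\max\{f(O):|O|\le(1-\varepsilon)k\}.$$

Its running time is $|V|^{O((m/\varepsilon)^8)}$ times a polynomial in the input size. For fixed $m$, both problems of Section 3.3 admit a PTAS.

*Proof:* Let $O$ attain the maximum. For every $k$-set $L$, we have $|O\setminus L|\le(1-\varepsilon)|L\setminus O|$. By Theorem 4, each round multiplies a positive gap $f(O)-f(L)$ by at most $1-1/k$. The final gap is an integer smaller than $1$. Each round examines $|V|^{O(b)}$ swaps.

For the last statement, assume $\varepsilon\le1/2$. If $k\le b$, the first round is an exhaustive search. If $k>b$, then $\lfloor(1-\varepsilon)k\rfloor\ge(1-2\varepsilon)k$. Assign each zone hit by an optimal $k$-set to one of its sites, and keep the $\lfloor(1-\varepsilon)k\rfloor$ sites with the most assigned weight. They retain a fraction at least $1-2\varepsilon$ of the optimum, and so does $L$.

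To meet a target, run the algorithm for $k=1,2,\dots$, and stop at the first success. If the optimal size $k^*$ is at most $b$, the answer is optimal. Otherwise, success occurs by

$$k=\min\{|V|,\lceil k^*/(1-\varepsilon)\rceil\}\le(1+3\varepsilon)k^*.\qquad■$$

### 5.2 Packing and Piercing

Let $\tau$ be the fewest sites that meet every zone. Let $\nu$ be the largest number of pairwise disjoint zones. Clearly $\nu\le\tau$.

**Theorem 6.** If the tiles are $a$-tame and all zones are $m$-linked, then $\tau=O(m^4\nu)$.

*Proof:* Let $X$ be a smallest set meeting every zone. Apply Theorem 3 with $2m$ in place of $m$ and with $\gamma=1/2$. Put $Z=\bigcup_jZ_j$.

Call $X_j$ *active* if it meets a zone that misses $Z$, and choose one such zone for each active part. The chosen zones are pairwise disjoint. Indeed, the union of two intersecting ones would be a $2m$-linked set that meets two parts and misses $Z$. Hence at most $\nu$ parts are active. These parts together with $Z$ meet every zone, so $\tau\le b_0\nu+\tau/2$. ■

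### 5.3 Corridors and Travel Budgets

We return to balls and edges as tiles.

**Corollary 1.** Fix $h$ and an integer $\rho\ge1$. Consider the corridor model on a $K_h$-minor-free network. Suppose that each route $P_i$ has length at most $\rho r_i$, or has at most $\rho$ streets. Then there is a PTAS for attracting the most drivers with $k$ RAPs. There is also a PTAS for minimizing the number of RAPs that attract a prescribed number of drivers.

*Proof:* By Lemma 3, the zones of Section 3.3 are $(2\rho+2)$-linked. Apply Lemma 2 and Theorem 5. ■

**Corollary 2.** Fix $h$ and $0<\varepsilon<1$. Consider the detour model on a $K_h$-minor-free network, with arbitrary budgets $\lambda_i\ge d(s_i,t_i)$. Suppose that some $k$ facilities serve trips of total weight $W^*$ within their budgets. With every budget relaxed to $(1+\varepsilon)\lambda_i$, we can find in polynomial time:

- $k$ facilities that serve weight at least $(1-\varepsilon)W^*$;
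- at most $(1+\varepsilon)k$ facilities that serve weight at least $W^*$.

*Proof:* Put $\delta=1/\lceil2/\varepsilon\rceil$, and apply Theorem 5 to the zones $N_{\delta\lambda_i}(K_i(\lambda_i))$. Each contains $K_i(\lambda_i)$. By Lemma 3(c), each is $(4/\delta+2)$-linked and lies in $K_i((1+\varepsilon)\lambda_i)$. ■

None of the three assumptions can simply be dropped, unless P = NP. Without an excluded minor, balls encode general maximum coverage [7]. Without a bound on $\rho$, the hard segment instances of [8] appear. If sites may be forbidden, two-street routes on a star with a forbidden center encode vertex cover.

### 5.4 Total Travel Distance

Every trip must now visit a facility, and the objective is

$$\mathrm{cost}(S)=\sum_iw_i\min_{v\in S}\ell_i(v).$$

When $s_i=t_i$ for all $i$, this is $k$-median with unrestricted sites. Theorem 4 compares $L$ only with smaller placements, so we must show that an optimal placement can be shrunk cheaply where it differs from $L$.

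**Theorem 7.** For fixed $h$, minimizing $\mathrm{cost}(S)$ subject to $|S|\le k$ admits a PTAS on undirected $K_h$-minor-free networks in which every vertex is an eligible site.

*Proof:* Let $1/\delta\ge12$ be an integer. Define the integer-valued functions

$$\tilde\ell_i(v)=\min_{u\in V}\max\{\ell_i(u),\,d(u,v)/\delta\},\qquad\Phi(S)=\sum_iw_i\min_{v\in S}\tilde\ell_i(v).$$

The triangle inequality gives $\tilde\ell_i\le\ell_i\le(1+2\delta)\tilde\ell_i$ and $2d(u,v)\le\ell_i(u)+\ell_i(v)$. Consequently,

$$|\tilde\ell_i(u)-\tilde\ell_i(v)|\le d(u,v)/\delta,\qquad d(u,v)\le\tilde\ell_i(u)+\tilde\ell_i(v).\tag{8}$$

The sublevel set $\{\tilde\ell_i\le\lambda\}$ equals $N_{\delta\lambda}(K_i(\lambda))$. For consecutive values $\lambda<\lambda'$ of $\tilde\ell_i$, give this set the weight $w_i(\lambda'-\lambda)$. On nonempty placements, $\Phi$ then equals a constant minus $f$, and all zones are $(4/\delta+2)$-linked.

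Put $\gamma=\delta^4/144$, and take $b$ from Theorem 4 with $\varepsilon=\gamma$. If $k\le b$, use exhaustive search. Otherwise, start from any $k$-set $L$, and apply $b$-swaps while one lowers $\Phi$ by more than $\delta\Phi(L)/k$. This takes polynomial time. For the final $L$, put $\eta=\delta\Phi(L)/k$. Then

$$\Phi(L)\le\Phi(O')+k\eta\tag{9}$$

holds for a nonempty $O'$ in either of two cases. The first is $|O'\setminus L|\le(1-\gamma)|L\setminus O'|$, by Theorem 4. The second is $|O'|\le k$ and $|L\setminus O'|\le b$, since padding $O'$ then gives a $b$-swap.

Let $O$ be a $k$-set minimizing $\Phi$. Let $x_i\in L$ and $o_i\in O$ minimize $\tilde\ell_i$ over these two sets. By Eq. 8,

$$C:=\sum_iw_i\,d(x_i,o_i)\le\Phi(L)+\Phi(O)\le2\Phi(L).$$

*Classifying the optimal sites.* For $o\in O$, put $\Delta_o=d(o,O\setminus\{o\})$ and $L_o=\{x\in L:d(x,o)<\Delta_o/2\}$. The sets $L_o$ are disjoint.

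Suppose that $|L_o|\le1$. Trip $i$ is *matched at $o$* if both $x_i\in L_o$ and $o_i=o$ hold. It is *mismatched at $o$* if exactly one holds. Let $\alpha_o$ and $\beta_o$ be the matched and mismatched weights. Call $o$ *settled* if $|L_o|=1$ and $\beta_o\le\delta^2\alpha_o$, and call the member of $L_o$ its *partner*. Call $o$ *loose* if $|L_o|\le1$ and it is not settled.

Let $\bar k$ sites of $O$ be unsettled. Since $\sum_o|L_o|\le|O|$, there are at least as many sites with $L_o=\emptyset$ as with $|L_o|\ge2$. Thus at least $\bar k/2$ sites are loose.

*Moving the settled sites.* Let $o$ be settled, with partner $x$. Either $o=x$ or $o\notin L$. The swap of $x$ for $o$ gains at most $\eta$, so

$$\sum_{i:\,x_i=x}w_i\big[\tilde\ell_i(x)-\tilde\ell_i(o)\big]\le\eta.$$

The corresponding sum over $o_i=o$ differs only in mismatched trips. By Eq. 8, it is at most

$$\eta+\beta_o\,d(x,o)/\delta\le\eta+\delta\alpha_o\,d(x,o).$$

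Moving all settled sites to their partners, together with their trips, therefore costs at most $k\eta+\delta C$. If $\bar k\le b$, let $O'$ be the resulting set. The second case of Eq. 9 applies to it.

*Deleting loose sites.* Suppose instead that $\bar k>b\ge1/\gamma$. Let $w_o$ be the weight of the trips with $o_i=o$. For a loose site,

$$w_o\le\alpha_o+\beta_o\le2\beta_o/\delta^2.$$

A trip mismatched at $o$ has $d(x_i,o_i)\ge\Delta_o/2$. Each trip is mismatched at no more than two sites. Hence

$$\sum_{o\text{ loose}}w_o\Delta_o\le8C/\delta^2.\tag{10}$$

Join each $o\in O$ to one nearest other site $n(o)\in O$. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. Some color class contains at least $\bar k/6$ loose sites. Among them, delete the $\lceil\gamma\bar k\rceil\le2\gamma\bar k$ sites with the smallest values of $w_o\Delta_o$.

Send the trips of a deleted site $o$ to $n(o)$, or to its partner if $n(o)$ is settled. That site is retained. It lies within $3\Delta_o/2$ of $o$, since $\Delta_{n(o)}\le\Delta_o$. By Eqs. 8 and 10, the extra cost is at most

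$$\frac3{2\delta}\cdot12\gamma\cdot\frac{8C}{\delta^2}=\delta C.$$

The resulting set $O'$ has at most $k-\gamma\bar k$ sites and contains the $k-\bar k$ partners. Thus $|L\setminus O'|\le\bar k$, and

$$|O'\setminus L|\le|L\setminus O'|-\gamma\bar k\le(1-\gamma)|L\setminus O'|.$$

The first case of Eq. 9 applies.

In both cases,

$$\Phi(L)\le\Phi(O)+2k\eta+2\delta C\le\Phi(O)+6\delta\Phi(L).$$

Therefore $\mathrm{cost}(L)$ is at most $\frac{1+2\delta}{1-6\delta}$ times the optimum. ■

## 6 Placement for Manhattan Grid and Planar Regions

### 6.1 Manhattan Grid

Consider a full rectangular grid with arbitrary block lengths, on which drivers detour to the facility itself. The detour of trip $i$ to $v$ is $z=\ell_i(v)-d(s_i,t_i)$. We use the two utility functions of [1], with a threshold $D>0$. They are $w_i\mathbf 1[z\le D]$ and $w_i\max\{0,1-z/D\}$, evaluated at the best facility. In this setting, no budget has to be relaxed.

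**Corollary 3.** Fix $\rho$. If every trip satisfies $d(s_i,t_i)\le\rho D$, then maximizing either total utility with $k$ facilities on the grid admits a PTAS.

*Proof:* Let $Q_i$ be the set of intersections in the rectangle spanned by $s_i$ and $t_i$. It has inner diameter $d(s_i,t_i)$. Treating the two coordinates separately gives $z=2d(v,Q_i)$. For the threshold utility, the zone is $N_{D/2}(Q_i)$, and Lemma 3(a) and Theorem 5 apply.

For the decreasing utility, replace $z$ by $\max\{z,\varepsilon D\}$, which loses a factor of at most $1-\varepsilon$. Every nonempty positive superlevel set of the new utility is $N_r(Q_i)$ for some $r\ge\varepsilon D/2$. Weighting these sets by the differences between consecutive utility values gives an instance with $(\lfloor4\rho/\varepsilon\rfloor+2)$-linked zones. ■

### 6.2 Regions of Subquadratic Union Complexity

We finally allow sites anywhere in the plane. A finite family of closed simple polygons is in *general position* if the boundaries meet in finitely many points, each a proper crossing of exactly two boundaries. Its *union complexity* is the number of these points on the boundary of its union.

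**Theorem 8.** Fix $t\ge3$. Let $\mathcal P$ be a family of simple polygons in general position, in which every subfamily of at most $t$ members has union complexity less than $\binom t2$. Let each zone be a connected union of at most $m$ members of $\mathcal P$. Then $\tau=O_t(m^4\nu)$. For fixed $m$, there is a PTAS for piercing all zones with the fewest points, and a PTAS for piercing the most weight with $k$ points.

Every class whose $n$-member subfamilies have union complexity $o(n^2)$ satisfies the hypothesis for some $t$.

*Proof:* Let $G$ be the planar dual of the arrangement of the boundaries, so that its vertices are the faces. By general position, every point can be moved into a face without leaving any polygon. It thus suffices to choose faces. Each polygon gives a tile consisting of its faces. This tile is connected in $G$ and serves as the core of all its links. Every zone is $m$-linked. By Theorems 5 and 6, it remains to prove tameness with a constant depending only on $t$.

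Two boundaries cross fewer than $t^2$ times, so any $n$ polygons cut the plane into $O(t^2n^2)$ faces. If $2^n$ faces were shattered, some $n$ polygons would give all of them distinct membership patterns. This bounds $n$ and proves (T1).

For (T2), take a distribution on polygons. Let $\theta$ be the largest probability with which a point is covered. Let $\alpha$ be the probability that two independent polygons intersect. We first prove the weaker bound

$$\alpha^{t^2}\le t^3\theta.\tag{11}$$

Draw $t$ polygons independently, in two groups of sizes $p=\lfloor t/2\rfloor$ and $p'=\lceil t/2\rceil$. By two applications of Jensen's inequality, every polygon of the first group meets every polygon of the second with probability at least $\alpha^{pp'}\ge\alpha^{t^2}$.

For each pair in $\mathcal P$ with crossing boundaries, fix two of its crossing points. The probability that one drawn polygon contains another, including equality, is at most $t(t-1)\theta$. The probability that a fixed crossing point of a drawn pair lies in a third drawn polygon is at most $t(t-1)(t-2)\theta$. These sum to at most $t^3\theta$. If Eq. 11 failed, some outcome would consist of $t$ distinct polygons with union complexity at least $2pp'\ge\binom t2$. This is a contradiction.

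We strengthen Eq. 11 using a result of Fox, Pach, and Suk [28, Lemma 3.1]. There is an absolute constant $C_0$ such that every string graph of average degree $\bar d$ has an induced subgraph of average degree $d'\ge\bar d/2$ on at most $C_0d'$ vertices. Their lemma rests on Lee's separator theorem [22], whose proof was corrected in [29].

By continuity, assume that the probabilities are rational. Represent the distribution by a multiset of $N$ polygons, with $N$ arbitrarily large. Its intersection graph is a string graph of average degree $\alpha N-1$. The cited lemma gives a submultiset with at least $(\alpha N-1)/2$ members, in which two uniform members intersect with probability at least $1/C_0$.

Apply Eq. 11 to this submultiset. Some point lies in a fraction at least $\theta_0=C_0^{-t^2}t^{-3}$ of its members. Therefore $\theta N\ge\theta_0(\alpha N-1)/2$. Letting $N$ grow gives $\alpha\le2\theta/\theta_0$, which is (T2). ■

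## 7 Conclusions

On minor-free road networks with unrestricted sites, corridors of bounded aspect ratio can be captured almost optimally by local search. The same holds for travel budgets relaxed by $1+\varepsilon$, and for total travel without relaxation, when streets are two-way. The underlying reason is that a few extra sites block most long-range connections through short chains of tiles. The results are theoretical, since the proved swap sizes are far too large for practical use. We leave open how far those sizes can be reduced, and what can be guaranteed for non-monotone utilities.
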